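# The minibatch ellipsoid method: a convergence proof with 2n test points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gladin and Zaynullina showed that the ellipsoid method with minibatches of size $\widetilde O(\varepsilon^{-2})$ minimizes a convex expectation in $\mathbb R^n$ to accuracy $\varepsilon$, with prescribed probability, in $O(n^2\ln\varepsilon^{-1})$ iterations. Their proof combines a convergence theorem for inexact subgradients with a large deviation theorem for random vectors. We give a direct proof that needs neither. We fix $2n$ nearly optimal points before the run. The last ellipsoid is too small to contain them all, so the method can fail only if one of finitely many scalar sample means has the wrong sign. The scalar Chernoff bound finishes the proof. The algorithm and the bounds are unchanged, and the assumption on the noise can be weakened.

**Keywords:** stochastic convex optimization, ellipsoid method, minibatching, Chernoff bound.

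## Introduction

In risk minimization the objective is an expectation $f(x)=\mathbb E_\xi f(x,\xi)$, and its subgradients have to be estimated from samples. A random feasible point $\tilde x$ is an *$(\varepsilon,\beta)$-solution* if $\mathbb P\{f(\tilde x)-f_*>\varepsilon\}\le\beta$, where $f_*$ is the minimum value. By the main theorem of [Gladin, Zaynullina, 2020], the ellipsoid method finds such a point at a linear rate if each cut uses the average of a large enough batch of stochastic subgradients.

The original proof shows that each batch average $w$, taken at a point $x$, is a $\delta$-subgradient. This means that $f(y)\ge f(x)+\langle w,y-x\rangle-\delta$ for *all* feasible $y$ at once. To obtain this, the norm of the error is bounded by the vector martingale inequality of [Juditsky, Nemirovski, 2008]. A theorem of [Gladin et al., 2020] on the ellipsoid method with $\delta$-subgradients is then applied. The same scheme is used for Vaidya's method in [Gladin et al., 2022]. It is used for another cutting-plane method in [Obozov, Gasnikov, 2026, Appendix G.2], where the vector inequality is derived from a bound on the Hessian of $\cosh(a\|u\|)$.

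The work closest in spirit to ours is [Marsden et al., 2025]. Its authors observe that the error has to be small only in the direction of the minimizer. They still need a second, cruder bound on its norm, because the nearly optimal point that gets cut off depends on the noise.

Here that point is taken from a list of $2n$ points fixed in advance. The norm of the error is then never estimated, and inexact subgradients are not needed. Only two textbook lemmas remain, and we prove both: the one-step ellipsoid lemma (see [Bubeck, 2015, §2.2]) and the scalar Chernoff bound (see [Vershynin, 2018, §§2.5–2.6]). Two other devices are also classical: shrinking the feasible set toward a minimizer [Bubeck, 2015, §2.1], and bounding an ellipsoid from below by a polytope inside it, as in linear programming [Grötschel et al., 1988, Ch. 3]. Our contribution is to test the noise only at the vertices of such a polytope.

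## Problem statement and results

The problem is

$$
\min_{x\in Q}\ \{f(x):=\mathbb E_\xi f(x,\xi)\}. \tag{1}
$$

The set $Q\subset\mathbb R^n$ is convex and compact, has diameter $D$, and contains a ball with centre $z$ and radius $\rho>0$. The function $f$ is convex and continuous, $x_*$ is a minimizer, and $B:=\max_Q f-f_*$. All norms are Euclidean. For every $x\in Q$ the stochastic oracle satisfies

$$
g(x):=\mathbb E_\xi\,\partial_xf(x,\xi)\in\partial f(x),\qquad
\mathbb E_\xi\exp\frac{\|\partial_xf(x,\xi)-g(x)\|^2}{\sigma^2}\le e. \tag{2}
$$

These are the assumptions of [Gladin, Zaynullina, 2020], where the zero mean of the noise is used in the proof of Lemma 2. We prove their Theorem 2 in explicit form: the method returns an $(\varepsilon,\beta)$-solution of (1) with iteration count and batch size

$$
N=\left\lfloor 2n^2\ln\frac{DB}{\rho\varepsilon}\right\rfloor,\qquad
r=\left\lceil\frac{47\sigma^2D^2}{\varepsilon^2}\ln\frac{2n(N+1)}{\beta}\right\rceil
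=\widetilde O\!\left(\frac{\sigma^2D^2}{\varepsilon^2}\right). \tag{3}
$$

The original statement leaves the radius $R$ of the starting ball unspecified, and its proof gives $N$ with $2R$ in place of $D$. Theorem 1 below gives that bound for every starting ball. It also gives (3) exactly as written whenever $R\le D/\sqrt2$, which holds for the smallest ball containing $Q$.

## Proof of convergence

The method maintains a centre $c_k$ and a positive definite matrix $H_k$. Write

$$
q_k(y):=(y-c_k)^TH_k^{-1}(y-c_k),\qquad \mathcal E_k:=\{y:\ q_k(y)\le1\}.
$$

**Algorithm 1** (ellipsoid method with minibatching).

*Input:* $N$, $r$, and a ball containing $Q$, with centre $c_0$ and radius $R$. Set $H_0:=R^2I$.

For $k=0,\dots,N-1$:

1. If $c_k\in Q$, draw fresh independent samples $\xi^1,\dots,\xi^r$ and set $w_k:=\frac1r\sum_{l=1}^r\partial_xf(c_k,\xi^l)$. If $w_k=0$, stop and return $c_k$.
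2. If $c_k\notin Q$, take $w_k\ne0$ with $\langle w_k,y-c_k\rangle\le0$ for all $y\in Q\cap\mathcal E_k$.
3. With $v:=w_k/\sqrt{w_k^TH_kw_k}$, set

$$
c_{k+1}:=c_k-\frac{H_kv}{n+1},\qquad
H_{k+1}:=\frac{n^2}{n^2-1}\Big(H_k-\frac{2}{n+1}H_kvv^TH_k\Big).
$$

*Output:* a point of $\{c_0,\dots,c_N\}\cap Q$ with the least value of $f$.

As in the original algorithm, the output rule compares exact values of $f$. A run with no feasible centre counts as a failure. For $n=1$ the update is read as bisection, $H_{k+1}:=H_k/4$.

We first record the two standard lemmas.

**Lemma 1.** *In step 3, $H_{k+1}$ is positive definite and $\det H_{k+1}^{-1}\ge e^{1/n}\det H_k^{-1}$. If $y\in\mathcal E_k$ and $\langle w_k,y-c_k\rangle\le0$, then $y\in\mathcal E_{k+1}$.*

*Proof.* For $n=1$ this is immediate, so let $n\ge2$. Multiplying out and using $v^TH_kv=1$ shows that

$$
H_{k+1}^{-1}=\Big(1-\frac1{n^2}\Big)\Big(H_k^{-1}+\frac2{n-1}vv^T\Big). \tag{4}
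$$

This matrix is positive definite. The ratio of the determinants is $(1-n^{-2})^n\frac{n+1}{n-1}=e^{n\varphi(1/n)}$, where $\varphi(s):=(1+s)\ln(1+s)+(1-s)\ln(1-s)$. Since $\varphi(0)=\varphi'(0)=0$ and $\varphi''\ge2$, we have $n\varphi(1/n)\ge1/n$.

For $y$ as in the statement, $t:=\langle v,y-c_k\rangle$ lies in $[-1,0]$, because $t^2\le q_k(y)$ by Cauchy–Schwarz. Substituting $y-c_{k+1}=y-c_k+H_kv/(n+1)$ and (4) gives

$$
q_{k+1}(y)=\Big(1-\frac1{n^2}\Big)q_k(y)+\frac1{n^2}+\frac{2(n+1)}{n^2}\,t(1+t)\le1. \qquad\square
$$

**Lemma 2.** *Let $X_1,\dots,X_r$ be independent copies of a real random variable $X$ with $\mathbb EX=0$ and $\mathbb Ee^{X^2}\le e$. Then $\mathbb P\{\frac1r\sum_lX_l\ge s\}\le e^{-rs^2/4}$ for all $s>0$.*

*Proof.* For $0\le\lambda\le1$, the elementary inequality $e^u\le u+e^{u^2}$ and Jensen's inequality give $\mathbb Ee^{\lambda X}\le\mathbb Ee^{\lambda^2X^2}\le e^{\lambda^2}$. For $\lambda>1$, the inequality $\lambda X\le(\lambda^2+X^2)/2$ gives $\mathbb Ee^{\lambda X}\le e^{(\lambda^2+1)/2}\le e^{\lambda^2}$. By Markov's inequality the probability is at most $e^{r(\lambda^2-\lambda s)}$. Take $\lambda=s/2$. $\square$

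**Theorem 1.** *Let $0<\varepsilon\le B$ and $\beta,\theta\in(0,1)$. Algorithm 1 returns an $(\varepsilon,\beta)$-solution of (1) whenever*

$$
N\ge\left\lfloor2n^2\ln\frac{RB}{\theta\rho\varepsilon}\right\rfloor,\qquad
r\ge\frac{4\sigma^2D^2}{(1-\theta)^2\varepsilon^2}\ln\frac{2n(N+1)}{\beta}.
$$

*Proof.* Put $\alpha:=\theta\varepsilon/B<1$ and $a:=(1-\alpha)x_*+\alpha z$. With $e_1,\dots,e_n$ the standard basis, let $Y$ consist of the $2n$ nonrandom points

$$
a\pm\alpha\rho e_i=(1-\alpha)x_*+\alpha(z\pm\rho e_i),\qquad i=1,\dots,n.
$$

By convexity, $Y\subset Q$ and $f\le f_*+\theta\varepsilon$ on $Y$.

For the analysis only, let the loop also perform step $k=N$, without changing the output. Call $c_k$ *bad* if $c_k\in Q$ and $f(c_k)>f_*+\varepsilon$. Call a pair $(k,y)\in\{0,\dots,N\}\times Y$ a *mistake* if step $k$ is reached, $c_k$ is bad, and $\langle w_k,y-c_k\rangle\ge0$.

*Mistakes are unlikely.* Fix $(k,y)$ and condition on a history that reaches a bad $c_k$. Then

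$$
\langle g(c_k),y-c_k\rangle\le f(y)-f(c_k)<-(1-\theta)\varepsilon.
$$

A mistake therefore requires the average of the variables

$$
X_l:=\frac{\langle\partial_xf(c_k,\xi^l)-g(c_k),\ y-c_k\rangle}{\sigma D},\qquad l=1,\dots,r,
$$

to exceed $(1-\theta)\varepsilon/(\sigma D)$. By (2) and $\|y-c_k\|\le D$, Lemma 2 applies and bounds the probability of this by $\beta/(2n(N+1))$. Summing over the pairs, the probability that any mistake occurs is at most $\beta$.

*Failure requires a mistake.* Suppose that the method fails and there is no mistake. An early stop at a bad centre has $w_k=0$ and would be a mistake. So the method does not stop early, and every feasible centre among $c_0,\dots,c_N$ is bad. Hence at every step $k\le N$, feasible or not, we have $w_k\ne0$ and $\langle w_k,y-c_k\rangle\le0$ for all $y\in Y\cap\mathcal E_k$. Since $Y\subset\mathcal E_0$, Lemma 1 gives $Y\subset\mathcal E_{N+1}$.

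Now average $q_{N+1}$ over $Y$. The cross terms cancel. The AM–GM inequality for the eigenvalues of $H_{N+1}^{-1}$ and Lemma 1 then give

$$
1\ \ge\ q_{N+1}(a)+\frac{(\alpha\rho)^2}{n}\operatorname{tr}H_{N+1}^{-1}
\ \ge\ (\alpha\rho)^2\big(\det H_{N+1}^{-1}\big)^{1/n}
\ \ge\ \Big(\frac{\alpha\rho}{R}\Big)^2e^{(N+1)/n^2}.
$$

This contradicts $N+1>2n^2\ln\frac{R}{\alpha\rho}$. $\square$

**Remark 1 (the original bounds).** For any starting ball, $\theta=1/2$ gives $\lfloor2n^2\ln\frac{2RB}{\rho\varepsilon}\rfloor$ iterations. If $R\le D/\sqrt2$, then $\theta=1/\sqrt2$ gives (3), because $4/(1-\theta)^2<47$. The smallest ball containing $Q$ qualifies by Jung's theorem: a set of diameter $D$ in $\mathbb R^n$ lies in a ball of radius $D\sqrt{n/(2n+2)}$ [Jung, 1901]. The centre of the smallest ball belongs to $Q$, so for $\varepsilon>B$ it is already a solution.

For both choices of $\theta$ we have $N\ge n^2$, and so $2n(N+1)\le4N^{3/2}$. The logarithm in $r$ is therefore $O(1+\ln(N/\beta))$, the same factor as in the original proof.

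**Remark 2 (a weaker assumption on the noise).** The proof uses the exponential moment in (2) only through

$$
\mathbb E_\xi\exp\frac{\langle\partial_xf(x,\xi)-g(x),u\rangle^2}{\sigma^2}\le e
\qquad\text{for each fixed }u\text{ with }\|u\|\le1,
$$

so Theorem 1 holds under this condition. Gaussian noise with covariance $\sigma^2I/4$ satisfies it, whereas (2) would require $\sigma^2$ to be enlarged by a factor of order $n$. A saving of this kind was obtained for Lipschitz objectives in [Marsden et al., 2025].
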